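# What Does Signature ABC Learn from a Dynamic Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature approximate Bayesian computation has been applied to dynamic graph simulators through the Weisfeiler–Lehman kernel. This kernel forgets which vertex is which between snapshots, so the existing correctness guarantee does not apply. We determine what the method learns about the edge autocorrelation $\rho$ of a stationary dynamic Erdős–Rényi graph on $N$ vertices. With one round of colour refinement, the posterior does not contract. With three or more, it merges with the exact posterior and contracts at rate $N^{-1}$. With two rounds, the choice made in the original proposal, the rate depends on the unknown parameter: up to logarithmic factors it is exactly $N^{-(1+2|\rho|)/(2+2|\rho|)}$. We also show that rejection sampling with at most $e^{\sqrt N}$ simulations is inconsistent for every number of rounds.

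## 1 Introduction

Many models of evolving networks are easier to simulate than to fit. Approximate Bayesian computation (ABC) handles such models by retaining the parameters whose simulations fall close to the data. Dyer, Cannon and Schmon (2021) proposed measuring closeness between time series by the distance between their path signatures. We refer to their method as S-ABC.

Their proof that S-ABC recovers the true posterior at vanishing tolerance assumes an injective kernel on individual observations. Their final experiment, on a dynamic random graph, uses the Weisfeiler–Lehman (WL) kernel with two rounds. This kernel is not injective, and it is unchanged when each snapshot is relabelled by a different permutation. Yet, in equilibrium, the speed of the dynamics shows only in the dependence between snapshots. Can S-ABC learn that speed, and how accurately?

We answer this question for every number of rounds. The main case is that of two rounds, where the rate is set by the few vertices whose degree is unique in two consecutive snapshots. We build an estimator from these vertices, and prove that the rest of the data can improve on it by at most logarithmic factors.

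### 1.1 Background

**Asymptotics of ABC.** Frazier et al. (2018) derive contraction rates for summaries of fixed dimension whose limit identifies the parameter. Here the dimension grows with $N$, and the mean of each snapshot's WL features does not depend on $\rho$.

**Unlabelled graphs.** A few rounds of colour refinement identify a dense random graph (Babai, Erdős and Selkow, 1980; Czajka and Pandurangan, 2008). When whole unlabelled graphs are observed, the limits of matching and correlation testing are well understood (Cullina and Kiyavash, 2017; Wu, Xu and Yu, 2023). Our three-round statement is essentially a consequence of this literature and is included for comparison.

**Degree profiles.** A colour after two rounds is a degree profile. Ding et al. (2021) match graphs efficiently from these profiles when $1-\rho=O(\log^{-2}N)$. Dai et al. (2019) match them through high-degree anchor vertices, also at vanishing noise, and we borrow the idea of anchors. These works concern the vertex correspondence. We know of no earlier determination of the accuracy with which degree profiles reveal the correlation itself.

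**Broken samples.** Bai and Hsing (2005) and Jiao, Wu and Xu (2025) study the detection of dependence from iid pairs whose pairing has been lost. Degrees are not independent. To reach their setting, we prove a one-sided, multivariate comparison in the spirit of McKay and Wormald (1990).

## 2 Signatures of graph sequences

### 2.1 The dynamic graph model

In the model of Zhang, Moore and Newman (2017), as used by Dyer et al., vertex pairs evolve independently. At each step an absent edge appears with probability $\varphi$, and a present edge disappears with probability $\tau$. For $\theta=(\varphi,\tau)\in(0,1)^2$, put
$$p=\frac{\varphi}{\varphi+\tau},\qquad q=1-p,\qquad \rho=1-\varphi-\tau .$$
We observe snapshots $\mathbf y=(G_0,\dots,G_n)$ on $N$ vertices, with $n\ge1$ fixed. **The process is stationary throughout.** Thus each $G_t$ is an Erdős–Rényi graph of density $p$, and the edge indicators $A_s(e)$ and $A_t(e)$ have correlation $\rho^{|s-t|}$.

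The edge density $\tilde p$ of $G_0$ estimates $p$ at rate $N^{-1}$, so the question concerns $\rho$.

### 2.2 The Weisfeiler–Lehman signature kernel

All vertices have the same colour in round $0$. The colour of a vertex in round $r+1$ consists of its round-$r$ colour and the multiset of round-$r$ colours of its neighbours. The vector $\Phi_h(G)$ counts the vertices of each colour in rounds $0,\dots,h$ (Shervashidze et al., 2011). We write $\Phi_h(\mathbf y)=(\Phi_h(G_t))_{t\le n}$.

The static kernel is
$$\kappa\{(G,s),(G',t)\}=\langle\Phi_h(G),\Phi_h(G')\rangle\,e^{-(s-t)^2/\sigma}.$$
It lifts $G_t$ to $\Phi_h(G_t)\otimes\psi_t$, where $\psi_t$ is the Gaussian feature of time $t$. A fixed graph at time $0$ may be prepended as a basepoint. Let $\mathrm{Sig}(\mathbf y)$ be the signature of the piecewise linear path through these points, and $k$ the signature kernel (Király and Oberhauser, 2019). The S-ABC discrepancy and posterior are
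$$\mathcal D(\mathbf x,\mathbf y)=\|\mathrm{Sig}(\mathbf x)-\mathrm{Sig}(\mathbf y)\|^2,\qquad 
\pi_\varepsilon(\theta\mid\mathbf y)\propto\pi(\theta)\,\mathbb P_\theta\{\mathcal D(\mathbf x,\mathbf y)\le\varepsilon\}.$$

## 3 Signature ABC for dynamic graphs

The prior $\pi$ may be any density on $(0,1)^2$. In the two theorems below, the data are generated at a parameter $\theta^*$ drawn from $\pi$. All proofs are in the appendix.

### 3.1 Behaviour as $\varepsilon\to0$ for fixed $N$

The signature loses nothing beyond what the static kernel has already lost.

**Proposition 1.** *There is $\varepsilon_0>0$, depending only on $n$ and $\sigma$, such that $\mathcal D(\mathbf x,\mathbf y)<\varepsilon_0$ if and only if $\Phi_h(\mathbf x)=\Phi_h(\mathbf y)$. Hence $\pi_\varepsilon(\cdot\mid\mathbf y)=\pi(\cdot\mid\Phi_h(\mathbf y))$ for $0\le\varepsilon<\varepsilon_0$.*

### 3.2 Behaviour as $N\to\infty$ for fixed $\varepsilon$

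**Theorem 2.** *Let $0\le\varepsilon<\varepsilon_0$, and let $\hat\rho$ be a draw from the S-ABC posterior. Then, in probability,*
$$\frac{-\log|\hat\rho-\rho^*|}{\log N}\longrightarrow\alpha_h(\rho^*),\qquad
\alpha_h(\rho)=\begin{cases}0,&h=1,\\[2pt] \dfrac{1+2|\rho|}{2+2|\rho|},&h=2,\\[6pt] 1,&h\ge3.\end{cases}$$
*More precisely:*

*(a) If $h=1$, then $\mathbb P(|\hat\rho-\rho^*|\le\delta_N)\to0$ for every sequence $\delta_N\to0$.*

*(b) If $h=2$, there is an absolute constant $a$ such that, with probability tending to one,*
$$(\log N)^{-a}\le N^{\alpha_2(\rho^*)}\,|\hat\rho-\rho^*|\le(\log N)^a .$$

*(c) If $h\ge3$, the total variation distance between $\pi_\varepsilon(\cdot\mid\mathbf y)$ and the exact posterior given the labelled graphs tends to zero in probability.*

*The lower bounds on the error hold for every randomised estimator based on $\Phi_h(\mathbf y)$.*

The theorem rests on three results at a fixed parameter. Write
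$$\gamma=\frac{|\rho|}{1+|\rho|},\qquad\text{so that}\qquad\alpha_2=\frac{1+\gamma}2 .$$
The notation $f\lesssim g$ means $f\le C(\log N)^ag$, with $a$ absolute and $C$ locally bounded in $\theta$.

**Proposition 3.** *There are laws $\mathbb Q_{p,N}$, not depending on $\rho$, such that for every $\theta$ the law of $\Phi_1(\mathbf y)$ is contiguous with respect to $\mathbb Q_{p,N}$.*

**Proposition 4.** *There is an estimator $\tilde\rho$, based on $\Phi_2(G_0)$ and $\Phi_2(G_1)$, such that whenever $\rho\neq0$ we have $|\tilde\rho-\rho|\lesssim N^{-(1+\gamma)/2}$ with probability tending to one.*

**Proposition 5.** *The Fisher information for $\rho$ in $\Phi_2(\mathbf y)$, at fixed $p$, satisfies $\mathcal I_N\lesssim N^{1+\gamma}$.*

To see where the exponent comes from, call a vertex an *anchor* if no other vertex has its degree. Two rounds reveal exactly which vertices are adjacent to each anchor. Anchors lie about $\sqrt{\log N}$ standard deviations from the mean degree, and about $N^\gamma$ vertices are anchors at both times. Each supplies $N$ edges observed twice, giving $N^{1+\gamma}$ observations. Proposition 5, the hardest step, shows that this count captures the available information.

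**Remark 1.** Dyer et al. use $\theta^*=(0.4,0.7)$, for which $\rho^*=-0.1$ and $\alpha_2=6/11$. They take $N=20$, leave the initial graph unspecified, and also describe a cumulative encoding of the snapshots. Our asymptotic results therefore do not contradict their experiment. Stationarity matters: from an initial density $p_0\ne p$, the expected densities $p+\rho^t(p_0-p)$ already identify both parameters when $n\ge2$.

### 3.3 Computational complexity

The rejection scheme of Dyer et al. draws $R$ simulations from the prior predictive distribution and retains a prescribed number of those nearest to $\mathbf y$. We break ties by index.

**Theorem 6.** *Fix any $h\ge1$ and let $R\le e^{\sqrt N}$. Every estimator $\hat\rho$ computed from the retained parameters satisfies $\mathbb P(|\hat\rho-\rho^*|\le\delta_N)\to0$ for every sequence $\delta_N\to0$.*

At such budgets no simulation shares a round-two colour with the data, so the later rounds carry no information about $\mathbf y$ into the ranking.

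**Remark 2.** A delay transformation with a product of WL kernels still depends only on $\Phi_h(\mathbf y)$, so the lower bounds of Theorem 2 apply to it. If vertex labels are available, one can instead overlay $G_{t-1}$ and $G_t$ and mark each pair with its two states. One round on the marked graphs gives the transition counts, which are sufficient.

## 4 Conclusion

For a dynamic graph in equilibrium, the number of WL rounds decides whether the S-ABC posterior is inconsistent, consistent at a parameter-dependent rate, or asymptotically exact. Under rejection sampling, consistency requires more than $e^{\sqrt N}$ simulations.

### 4.1 Future work

We have not determined the power of the logarithm in Theorem 2(b), or treated sparse graphs and growing numbers of snapshots. The estimator of Proposition 4 uses an exhaustive search, and we do not know whether its rate can be attained from $\Phi_2$ in polynomial time.

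## References

- Babai, L., Erdős, P. and Selkow, S. (1980). Random graph isomorphism. *SIAM J. Comput.*
- Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields.*
- Cullina, D. and Kiyavash, N. (2017). Exact alignment recovery for correlated Erdős–Rényi graphs. Preprint.
- Czajka, T. and Pandurangan, G. (2008). Improved random graph isomorphism. *J. Discrete Algorithms.*
- Dai, O. E., Cullina, D., Kiyavash, N. and Grossglauser, M. (2019). Analysis of a canonical labeling algorithm for the alignment of correlated Erdős–Rényi graphs. arXiv:1804.09758.
- de la Peña, V., Lai, T. L. and Shao, Q.-M. (2009). *Self-Normalized Processes.* Springer.
- Ding, J., Ma, Z., Wu, Y. and Xu, J. (2021). Efficient random graph matching via degree profiles. arXiv:1811.07821.
- Dyer, J., Cannon, P. and Schmon, S. M. (2021). Approximate Bayesian computation with path signatures. arXiv:2106.12555.
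- Frazier, D., Martin, G., Robert, C. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika.*
- Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited. arXiv:2503.14619.
- Király, F. and Oberhauser, H. (2019). Kernels for sequentially ordered data. *JMLR.*
- Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *J. Natl. Cancer Inst.*
- McKay, B. and Wormald, N. (1990). Asymptotic enumeration by degree sequence of graphs of high degree. *European J. Combin.*
- Richter, W. (1958). Multi-dimensional local limit theorems for large deviations. *Theory Probab. Appl.*
- Shervashidze, N., Schweitzer, P., van Leeuwen, E. J., Mehlhorn, K. and Borgwardt, K. (2011). Weisfeiler–Lehman graph kernels. *JMLR.*
- Wu, Y., Xu, J. and Yu, S. H. (2023). Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.*
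- Zhang, X., Moore, C. and Newman, M. (2017). Random graph models for dynamic networks. *Eur. Phys. J. B.*

## Appendix A: Degree classes

Constants $c,C>0$ may depend on $n$ and $\theta$. In the estimates used for Proposition 5 they are locally uniform in $\theta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-j})$ for every $j$. Put $\ell=\lceil\log^2N\rceil$. The vectors $X_e=(A_t(e))_{t\le n}$ are iid, and their law $\mu_\rho$ has full support.

Let $V_t(j)$ be the set of vertices of degree $j$ in $G_t$, and $V_t[u]$ the class containing $u$. Let $P_t$ be the orthogonal projection with entries
$$P_t(u,v)=\mathbf 1\{v\in V_t[u]\}/|V_t[u]|.$$
Let $K$ be the set of vertices that are anchors in both $G_0$ and $G_1$. Finally, set
$$\zeta_j=(j-Np)/\sqrt{Npq},\qquad\lambda_j=\sqrt N e^{-\zeta_j^2/2}.$$

We use the local limit theorem for moderate deviations (Richter, 1958). For a sum of $m$ iid vectors with full support on $\{0,1\}^d$, point probabilities are asymptotic to the matching Gaussian density, uniformly at distance $o(m^{2/3})$ from the mean. Its proof by exponential tilting is locally uniform in the law. For $|\zeta_j|,|\zeta_{j'}|\le3\log N$, $s\neq t$ and $r=\rho^{|s-t|}$, it gives
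$$\mathbb P(\deg_tu=j)\asymp\frac{\lambda_j}N,\qquad
\mathbb P(\deg_su=j,\ \deg_tu=j')\asymp\frac1N\exp\Big\{-\frac{\zeta_j^2-2r\zeta_j\zeta_{j'}+\zeta_{j'}^2}{2(1-r^2)}\Big\}.\tag{1}$$

**Lemma 1.** *Let $s\ne t$.*

*(i) W.o.p., every degree satisfies $|\zeta_j|\le\log N$, every intersection $V_s(j)\cap V_t(j')$ has size at most $\log^8N$, and*
$$c\lambda_j-\log^8N\le|V_t(j)|\le C\lambda_j+\log^8N\qquad\text{for }|\zeta_j|\le2\log N.$$

*(ii) $\mathbb E\operatorname{tr}(P_sP_t)\lesssim N^\gamma$, $\ \mathbb E[\operatorname{tr}P_s\operatorname{tr}P_t]\lesssim N$, and $\mathbb E|K|\lesssim N^\gamma$.*

*(iii) If $\rho\ne0$, then $|K|\ge N^\gamma/\log^5N$ with probability tending to one.*

*Proof.* (i) The first claim is Hoeffding's inequality. Split the vertices into $\lceil\log^5N\rceil$ nearly equal groups, and condition on the pairs inside one group. W.o.p., all degrees inside that group are within $C\sqrt N\log^{-3/2}N$ of their means.

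The full degree vectors of its vertices are then conditionally independent. They still satisfy (1) for $|\zeta_j|,|\zeta_{j'}|\le2\log N$, because the exponents change by $o(1)$. By Chernoff's bound, a sum of independent indicators with mean $m$ lies in $[m/2-\ell,\,2m+\ell]$ w.o.p. Summing over the groups proves (i).

(ii) We have
$$|K|\le\operatorname{tr}(P_0P_1),\qquad\operatorname{tr}(P_sP_t)=\sum_u\frac{|V_s[u]\cap V_t[u]|}{|V_s[u]|\,|V_t[u]|}.$$
On the event in (i), a nonempty class satisfies $1/|V_t(j)|\lesssim\min(1,\lambda_j^{-1})\le\lambda_j^{-(1-\gamma)}$. The quadratic form in (1) is at least $(1-\gamma)(\zeta_j^2+\zeta_{j'}^2)/2$. Hence each of the $O(N\log^2N)$ relevant pairs $(j,j')$ contributes $\lesssim N^{-(1-\gamma)}$ to the expectation. Also, $\operatorname{tr}P_t$ is the number of distinct degrees, which is $O(\sqrt N\log N)$ w.o.p.

(iii) Let $\zeta_*=(\log N+2\log\log N)^{1/2}$. Call $u$ a candidate if its standardised degrees at times $0$ and $1$ are within $1/\log N$ of $\zeta_*$ and $\operatorname{sign}(\rho)\zeta_*$ respectively. By (1), the expected number of candidates is $m\asymp N^\gamma(\log N)^{-4+2\gamma}$. The argument for (i) shows that there are at least $cm$ w.o.p.

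Given all pairs at a candidate, each other vertex shares one of its two degrees with probability $O(1/(N\log N))$. The expected number of candidates outside $K$ is therefore $O(m/\log N)$. Markov's inequality finishes the proof. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Write $\Phi_t=\Phi_h(G_t)$. Let $b\otimes\psi_0$ be the start of the path, with $b=\Phi_0$ if there is no basepoint. The $\psi_t$ are linearly independent, so they have dual vectors $\psi_t^*$.

In the basis formed from colours and the $\psi_t$, the signature levels $S_1$ and $2S_2$ have integer coordinates. The norms of the coordinate functionals are bounded in terms of $n$ and $\sigma$. Thus $\mathcal D<\varepsilon_0$ forces the first two levels to agree.

The first level is $\Phi_n\otimes\psi_n-b\otimes\psi_0$, which determines $\Phi_n$ and $b$. The tensor $S_2-S_2^\top$ is the sum of $x\otimes x'-x'\otimes x$ over consecutive knots $x,x'$ of the closed polygon. Subtract the known closing term. For $t<n$, contract the first factor with (round-$0$ count)$\,\otimes\,\psi^*_{t+1}$, and the time part of the second factor with $\psi_t^*$. The result is $-N\Phi_t$. The converse implication is immediate. ∎

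### B.2 Proof of Proposition 3

Let $d=n+1$, $D_v=(\deg_tv)_{t\le n}$, $\bar x=\mathbb ED_v$ and $\Sigma=\operatorname{Cov}(X_e)$.

**Lemma 2.** *The law of $D=(D_v)_v$ is contiguous with respect to that of $N$ independent $\mathcal N(\bar x,N\Sigma)$ vectors rounded to $\mathbb Z^d$.*

*Proof.* **Tilting.** Expand the centred log moment generating function of $X_e$ as
$$\Lambda(b)=\tfrac12b^\top\Sigma b+\Lambda_3(b)+O(|b|^4),$$
with $\Lambda_3$ a cubic form. For $x\in(\mathbb Z^d)^N$, put $\beta_v=(N\Sigma)^{-1}(x_v-\bar x)$. Call $x$ typical at level $L$ if
$$\Big|\sum_v\beta_v\Big|,\qquad\sum_v|\beta_v|^2,\qquad N\sum_v|\beta_v|^4,\qquad N\Big|\sum_v\Lambda_3(\beta_v)\Big|$$
are all at most $L$.

At $x=D$, all four have bounded expectation. For the first three this is a moment calculation. For the last, $\mathbb E\Lambda_3(\beta_v)=O(N^{-2})$. Resampling $X_{uv}$ changes $N\sum_w\Lambda_3(\beta_w)$ by $O(|\beta_u|^2+|\beta_v|^2+N^{-2})$, so the Efron–Stein inequality bounds its variance. Hence $D$ is typical with probability at least $1-C/L$.

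Fix a typical $x$, and let constants now depend on $L$. Under $\mathbb P_\beta$, tilt each $X_{uv}$ exponentially by $\beta_u+\beta_v$. Typicality gives
$$\sum_{u<v}\Lambda(\beta_u+\beta_v)=\frac N2\sum_v\beta_v^\top\Sigma\beta_v+O(1),$$
and therefore
$$\mathbb P(D=x)\le C\exp\Big\{-\frac N2\sum_v\beta_v^\top\Sigma\beta_v\Big\}\,\mathbb P_\beta(D=x).\tag{2}$$

**The characteristic function.** For nonzero $a\in\{-1,0,1\}^d$, let $c_a(b)$ be the probability that two independent copies of the $b$-tilted variable differ by $a$. Write $c_a=c_a(0)>0$, so that $\sum_ac_aaa^\top=2\Sigma$. Since $|z|\le e^{(|z|^2-1)/2}$, the tilted characteristic function at $\vartheta$ has modulus at most
$$\exp\Big\{-\tfrac12\sum_ac_a(b)(1-\cos a\cdot\vartheta)\Big\}.$$
Taylor expansion of $\log c_a$ gives $c_a(\beta_u+\beta_v)\ge c_aw_{au}w_{av}$, where $w_{av}=\exp(g_a\cdot\beta_v-C|\beta_v|^2)$ for fixed vectors $g_a$. For large $N$, we have $w_{av}\le2$ and $W_a:=\sum_vw_{av}=N+O(1)$. Define
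$$Y_a=W_a-\Big|\sum_vw_{av}\cos a\cdot\vartheta_v\Big|\in[0,W_a],\qquad Y=\sum_ac_aY_a .$$
The addition formula for the cosine and the inequality $1-\cos2\alpha\le4(1\pm\cos\alpha)$ give
$$\sum_{u<v}w_{au}w_{av}\{1-\cos a\cdot(\vartheta_u+\vartheta_v)\}\ge(W_a-4)Y_a-\tfrac12Y_a^2 .$$
Fourier inversion, with normalised Haar measure on the torus, now yields
$$\mathbb P_\beta(D=x)\le\int\min\big\{e^{-NY/2+C(Y+Y^2)},\ e^{-NY/5}\big\}\,d\vartheta.\tag{3}$$

**Integration.** Bound $\int e^{-sY}$ by summing over the boundedly many choices of sign for the absolute values in the $Y_a$. Each resulting integral factorises over $v$. It is largest when all signs are positive, because products of cosines have nonnegative integrals.

For $s\in\{N/2,N/10\}$, Laplace's method evaluates the factor for $v$ as
$$\det\Big(2\pi s\sum_ac_aw_{av}aa^\top\Big)^{-1/2}\{1+O(1/N)\}.$$
The logarithm of this factor differs from that of $\det(4\pi s\Sigma)^{-1/2}$ by a fixed linear function of $\beta_v$ plus $O(|\beta_v|^2+1/N)$. Consequently $\int e^{-sY}\le C\det(4\pi s\Sigma)^{-N/2}$.

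In (3), use the first bound where $Y\le10d$. Elsewhere use $e^{-NY/5}\le e^{-dN}e^{-NY/10}$. Since $\sqrt5<e$, we obtain
$$\mathbb P_\beta(D=x)\le C\det(2\pi N\Sigma)^{-N/2}.$$
With (2), this bounds $\mathbb P(D=x)$ by $C$ times the Gaussian density at $x$. By Jensen's inequality, the Gaussian mass of the unit cube centred at $x$ is at least $c$ times that density. As $L$ is arbitrary, contiguity follows. ∎

It remains to treat the Gaussian array. Standardise it and shuffle each time slice independently. Its density with respect to independent standard normals is $\prod_{t=1}^n\mathcal L(z_{t-1},z_t)$, where
$$\mathcal L(z,z')=\frac1{N!}\sum_{\xi\in S_N}\prod_vM_\rho(z_v,z'_{\xi(v)})$$
and $M_\rho$ is Mehler's kernel, with eigenvalues $\rho^j$ for $j\ge0$.

The following bound is due to Bai and Hsing (2005). The kernel $\mathcal L$ is the restriction of $M_\rho^{\otimes N}$ to symmetric functions, so
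$$\mathbb E_0\mathcal L^2=\sum_{0\le j_1\le\dots\le j_N}\rho^{2(j_1+\dots+j_N)}\le\prod_{j\ge1}(1-\rho^{2j})^{-1}.$$
The relative entropy of the shuffled array is $n\,\mathbb E_0[\mathcal L\log\mathcal L]\le n\log\mathbb E_0\mathcal L^2$. This is bounded, which implies contiguity.

Take $\mathbb Q_{p,N}$ to be the law of the rounded Gaussian histograms at $\rho=0$. Contiguity is transitive and is preserved by taking functions of the data. ∎

### B.3 Proof of Proposition 4

**Lemma 3.** *Let $\rho\ne0$. Suppose that we know $\tilde p$ and, for $t=0,1$, the matrix $(A_t(uv))_{u\in U_t,\,v\le N}$ with rows and columns in unknown order. The sets $U_t$ may depend on the graphs. There is a procedure for which the following holds w.o.p.: if $|U_0\cap U_1|\ge\ell$, it identifies and pairs the common rows exactly, and pairs the columns with at most $\ell$ errors.*

*Proof.* For $\ell$-tuples $\mathbf u,\mathbf u'$ of distinct vertices and a permutation $\xi$, put
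$$F(\mathbf u,\mathbf u',\xi)=\sum_{i\le\ell}\sum_vA_0(u_iv)\,A_1(u_i'\xi(v)).$$
Let $s$ count the indices with $u_i\neq u_i'$, and let $r$ count the vertices moved by $\xi$. Then
$$\mathbb EF=p^2\ell N+\rho pq(\ell-s)(N-r)+O(\ell).$$
The sum involves $O(\ell N)$ of the variables $X_e$, each in at most four terms. McDiarmid's inequality and a union bound over at most $N^{N+2\ell}$ triples show that, w.o.p., all triples satisfy $|F-\mathbb EF|\le CN\sqrt{\ell\log N}=o(\ell N)$.

Maximise $|F-\tilde p^2\ell N|$ over $u_i\in U_0$, $u_i'\in U_1$ and $\xi$. A triple with $r=s=0$ is available. Hence every maximiser has $s=o(\ell)$, and its value of $F-\tilde p^2\ell N$ has the sign of $\rho$. It follows that
$$\operatorname{sign}(\rho)\{F(\mathbf u,\mathbf u',\mathrm{id})-F(\mathbf u,\mathbf u',\xi)\}\le0 .$$
For a fixed triple with $s\le\ell/2$ and $r>\ell$, the left side has mean at least $c\ell r$ and involves $O(\ell r)$ variables. The inequality therefore has probability at most $e^{-c\ell r}$. There are at most $N^{3r}$ such triples, so w.o.p. every maximiser has $r\le\ell$.

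Finally, pair the rows $u,u'$ when
$$\Big|N^{-1}\sum_vA_0(uv)A_1(u'\xi(v))-\tilde p^2\Big|>N^{-1/4}.$$
By Hoeffding's inequality and $r\le\ell$, w.o.p. this happens exactly when $u=u'$. ∎

For a vertex $u$, let $n_{ab}(u)$ count the $v\ne u$ with $(A_0(uv),A_1(uv))=(a,b)$. The odds ratio of the two indicators is
$$\omega=1+\frac{\rho}{pq(1-\rho)^2}.$$
We use the estimating function of Mantel and Haenszel (1959),
$$\Psi_u=n_{11}(u)n_{00}(u)-\omega\,n_{10}(u)n_{01}(u).$$
The next lemma controls the bias from selecting vertices by their degrees.

**Lemma 4.** $\mathbb E\big(\sum_{u\in K}\Psi_u\big)^2\lesssim N^{3+\gamma}$.

*Proof.* W.o.p., $|\Psi_u|\le CN^{3/2}\log N$ for all $u$. By Lemma 1(ii), the diagonal terms contribute $\lesssim N^{3+\gamma}$.

Fix $u\ne w$, and consider only times $0$ and $1$. Reveal the graphs $G_t-u-w$, the pair $uw$, and the four degrees of $u$ and $w$. Let $Z$ contain the vertices whose degree in $G_t-u-w$ is within $2$ of $\deg_tu$ or $\deg_tw$ for some $t$. Reveal also the pairs joining $u,w$ to $Z$. This information, $\mathcal G$, determines whether $u,w\in K$.

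Given $\mathcal G$, the unrevealed pairs at $u$ and at $w$ form two independent families. Each is an iid family conditioned on its two sums. At two positions of one family, the configurations $(11,00)$ and $(10,01)$ have the same sums and probability ratio $\omega$. Thus the version of $\Psi_u$ computed from the unrevealed pairs has conditional mean zero. It differs from $\Psi_u$ by $O(N(|Z|+1))$. The same holds for $w$, so
$$|\mathbb E[\Psi_u\Psi_w\mid\mathcal G]|\le CN^2(|Z|+1)^2 .$$
If $u,w\in K$ and the event in Lemma 1(i) holds, then $\lambda_j\lesssim1$ at their four degrees. The same is true within distance $4$ of those degrees, and hence $|Z|\lesssim1$. The off-diagonal terms therefore contribute $\lesssim N^2\mathbb E|K|^2+1\lesssim N^{3+\gamma}$. ∎

A vertex is adjacent to an anchor $u$ exactly when the degree of $u$ occurs among its neighbours' degrees. Thus $\Phi_2(G_t)$ supplies the input of Lemma 3, with $U_t$ the set of anchors. By Lemma 1(iii), with probability tending to one we recover the tables $(n_{ab}(u))_{u\in K}$ with error $O(\ell)$ in each cell.

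From the recovered tables, form $\tilde\omega=\sum n_{11}n_{00}/\sum n_{10}n_{01}$. The denominator is at least $cN^2|K|$. Lemma 4 and Chebyshev's inequality give, with probability tending to one,
$$|\tilde\omega-\omega|\lesssim\frac{N^{(3+\gamma)/2}}{N^{2+\gamma}}+\frac1N\lesssim N^{-(1+\gamma)/2}.$$
Since $\partial\omega/\partial\rho>0$, solving for $\rho$ from $(\tilde p,\tilde\omega)$ preserves this rate. ∎

### B.4 Proof of Proposition 5

**Reduction to independent snapshots.** Let $\mu_0$ be the product Bernoulli$(p)$ law, and choose $\eta>0$ with $\mu_\rho\ge2\eta\mu_0$. For small $\delta$,
$$\mu_{\rho+\delta}=(1-\eta)\nu+\eta\big\{\mu_0+(\mu_{\rho+\delta}-\mu_\rho)/\eta\big\},$$
where $\nu$ is a probability law not depending on $\delta$. Let $B$ be the set of pairs drawn from the second component, and put $\mathcal R=(B,(X_e)_{e\notin B})$. The law of $\mathcal R$ does not depend on $\delta$. Given $\mathcal R$, at $\delta=0$, the variables
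$$y_t(e)=\frac{A_t(e)-p}{\sqrt{pq}},\qquad e\in B,\ t\le n,$$
are independent, with mean zero and variance one.

Let $L_t$ record, for each *labelled* vertex, its number of neighbours in each $V_t(j)$. It determines $\Phi_2(G_t)$, so it suffices to bound the information in $(\mathcal R,L_0,\dots,L_n)$. Put
$$m_t=\mathbb E[y_t\mid\mathcal R,L_t],\qquad\Gamma_t=\mathbb E[m_tm_t^\top\mid\mathcal R]\preceq I .$$
Expand $\partial_\rho\mu_\rho/\mu_0$ in products of standardised coordinates. Terms with fewer than two factors vanish, since the one-time marginals do not depend on $\rho$. By conditional independence, the score is therefore a linear combination, with bounded coefficients, of the variables
$$\sum_{e\in B}\prod_{t\in J}m_t(e),\qquad J\subseteq\{0,\dots,n\},\quad|J|\ge2.$$
Such a variable has conditional second moment $\sum_{e,f}\prod_{t\in J}\Gamma_t(e,f)$. For $J=\{s,t\}$, this equals $\operatorname{tr}(\Gamma_s\Gamma_t)$. For larger $J$ containing $s,t$, the Schur product theorem and the bounds $\Gamma_r\preceq I$ show that it is at most $\operatorname{tr}(\Gamma_s\operatorname{diag}\Gamma_t)$. We will bound these two traces.

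**A comparison matrix.** Given a partition of the vertices with averaging projection $P$, define on ordered pairs
$$\mathsf H=I\otimes P+P\otimes I+P\otimes P.$$
Let $\mathsf F$ exchange the two coordinates. For unordered pairs $e,f$, let $\mathsf W(e,f)$ be the corresponding entry of $\mathsf H(I+\mathsf F)$.

The matrix $\mathsf W$ is symmetric, with row sums at most $3$. Since $\mathsf H^2\le7\mathsf H$ entrywise, also $\mathsf W^2\le7\mathsf W$ entrywise. Moreover, $\mathsf H$ commutes with $\mathsf F$, and $0\preceq\mathsf H\preceq2(I\otimes P+P\otimes I)$. For the degree partitions at times $s$ and $t$, this gives
$$\sum_{e,f}\mathsf W_s(e,f)\mathsf W_t(e,f)\le\operatorname{tr}(\mathsf H_s\mathsf H_t)\le8\{N\operatorname{tr}(P_sP_t)+\operatorname{tr}P_s\operatorname{tr}P_t\}.\tag{4}$$

Call $B$ *expanding* if, for all vertex sets $U,U'$ of size at least $\ell$, at least $\eta|U||U'|/2$ pairs $(u,u')\in U\times U'$ satisfy $uu'\in B$. Hoeffding's inequality and a union bound show that $B$ is expanding w.o.p.

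**Lemma 5.** *Suppose that $B$ is expanding. There is a positive semidefinite matrix $Q_t$, determined by $(\mathcal R,y_t)$, with*
$$\|Q_t\|\le C,\qquad|Q_t(e,f)|\le C(\log N)^3\,\mathsf W_t(e,f),$$
*such that every $\mathcal R$-measurable matrix $0\preceq M\preceq I$ satisfies*
$$\operatorname{tr}(M\Gamma_t)\le C\operatorname{tr}\big(M\,\mathbb E[Q_t\mid\mathcal R]\big)+CN\log^2N .$$

*Proof.* We condition on $\mathcal R$ throughout and drop the index $t$.

**Step 1: a construction for each fixed partition.** Fix any partition $\mathcal P$, with classes $V[u]$. Give the vertices tags $1,2,3$, as evenly as possible within each class. Write $V^i[u]$ for the part of $V[u]$ with tag $i$. The *type* of $e=uv\in B$ is the least tag carried by neither endpoint. We distinguish three kinds of pair $e=uv$ of type $i$.

- It is *small* if $V[u]$ or $V[v]$ has fewer than $\log^3N$ vertices.
- It is *regular* if it is not small, $u$ has at least $\eta|V^i[v]|/2$ $B$-neighbours in $V^i[v]$, and the same holds with $u,v$ exchanged.
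- Otherwise it is *exceptional*.

By expansion, for each large class and each tag, fewer than $\ell$ vertices fail the neighbour condition. Hence there are at most $3\ell N$ exceptional pairs.

For regular $e=uv$ of type $i$, put
$$\mathcal S(e)=\{(u',v')\in V^i[u]\times V^i[v]:\ uv',\,u'v',\,u'v\in B\}.$$
Applying expansion to the two neighbourhoods gives $|\mathcal S(e)|\ge c|V[u]||V[v]|$. For $(u',v')\in\mathcal S(e)$, the four vertices are distinct. With $\bar A=1-A$, set
$$\Delta=A(uv)A(u'v')\bar A(uv')\bar A(u'v)-\bar A(uv)\bar A(u'v')A(uv')A(u'v).$$
Averaging over the three pairs other than $e$ turns $\Delta$ into $(pq)^{3/2}y(e)$. Define
$$z^{\mathcal P}(e)=y(e)-\frac{(pq)^{-3/2}}{|\mathcal S(e)|}\sum_{\mathcal S(e)}\Delta$$
for regular $e$, and $z^{\mathcal P}(e)=y(e)$ otherwise.

**Step 2: switching.** Let $\mathcal P^*$ be the degree partition, which is determined by $L$. For this partition, replacing the edges $uv,u'v'$ by $uv',u'v$ preserves every degree and every count of neighbours in a class. It also preserves the probability of the graph. Thus each $\Delta$ has mean zero given $L$, and
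$$m=\mathbb E[z^{\mathcal P^*}\mid L].\tag{5}$$

**Step 3: concentration for a fixed partition.** Write $z^{\mathcal P}=z_0+z_1+z_2+z_3+z_{\rm ex}$. These vectors are its restrictions to the small pairs, the regular pairs of types $1,2,3$, and the exceptional pairs. We have $\|z_{\rm ex}\|^2\le CN\log^2N$.

For $i\in\{1,2,3\}$, reveal the pairs of $B$ one at a time, starting with those that have no endpoint of tag $i$. Given these initial pairs, $z_i$ has mean zero, by the averaging identity in Step 1. Since each $y(f)$ takes two values, the Doob decomposition has the form
$$z_i=\sum_fT_f\,y(f),$$
with predictable vectors $T_f$ that vanish for the initial pairs.

For a later pair $f$, the entry $|T_f(e)|$ is at most $C$ times the proportion of $\mathcal S(e)$ whose four-cycle contains $f$. By the lower bound on $|\mathcal S(e)|$, this proportion is at most $C\mathsf W(e,f)$. Hence $Q^{(i)}=\sum_fT_fT_f^\top$ satisfies $|Q^{(i)}|\le C\mathsf W$ entrywise, and $\|Q^{(i)}\|\le C$.

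The vector $z_0$ has the same form, with $Q^{(0)}$ the diagonal indicator of the small pairs. This matrix has norm at most one and is bounded entrywise by $(\log N)^3\mathsf W$.

We now use the method of mixtures (de la Peña, Lai and Shao, 2009). With $b=1/(4pq)$, Hoeffding's lemma gives, for every fixed vector $g$,
$$\mathbb E\exp\{g^\top z_i-\tfrac b2g^\top Q^{(i)}g\}\le1.$$
Integrate over $g\sim\mathcal N(0,M)$, and put $E=M^{1/2}Q^{(i)}M^{1/2}$. Then
$$\mathbb E\Big[\det(I+bE)^{-1/2}\exp\big\{\tfrac12z_i^\top M^{1/2}(I+bE)^{-1}M^{1/2}z_i\big\}\Big]\le1 .$$
Since $\|E\|\le C$ and $\log\det(I+bE)\le b\operatorname{tr}E$, we conclude that
$$\mathbb E\,e^{\Xi_{\mathcal P}}\le1,\qquad\Xi_{\mathcal P}=c\,z_i^\top Mz_i-C\operatorname{tr}(MQ^{(i)}).$$

**Step 4: the degree partition.** There are at most $N^N$ partitions. By Jensen's inequality,
$$\mathbb E\,\Xi_{\mathcal P^*}\le\log\sum_{\mathcal P}\mathbb E\,e^{\Xi_{\mathcal P}}\le N\log N.$$
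Let $Q=\sum_{i=0}^3Q^{(i)}$, evaluated at $\mathcal P^*$. By (5) and convexity,
$$\operatorname{tr}(M\Gamma)\le5\sum_{i=0}^3\mathbb E[z_i^\top Mz_i]+5\,\mathbb E\|z_{\rm ex}\|^2\le C\operatorname{tr}(M\,\mathbb EQ)+CN\log^2N.\qquad∎$$

To finish the proof of Proposition 5, write $\bar Q_t=\mathbb E[Q_t\mid\mathcal R]$. Apply Lemma 5 at time $s$, with $M=\Gamma_t$ or $M=\operatorname{diag}\Gamma_t$. Apply it again at time $t$, with $M=\bar Q_s/C$ or $M=\operatorname{diag}\bar Q_s/C$ respectively. Both required traces are then at most
$$C\sum_{e,f}|\bar Q_s(e,f)|\,|\bar Q_t(e,f)|+CN\log^2N .$$
The matrices $Q_s$ and $Q_t$ are independent given $\mathcal R$. By their entrywise bounds, (4) and Lemma 1(ii), the expectation of this expression is $\lesssim N^{1+\gamma}$. When $B$ is not expanding, both traces are at most $N^2$, so that event contributes $o(1)$. ∎

### B.5 Proof of Theorem 2

By Proposition 1, a posterior draw is a randomised function of $\Phi_h(\mathbf y)$. Moreover, $(\hat\theta,\Phi_h(\mathbf y))$ has the same law as $(\theta^*,\Phi_h(\mathbf y))$.

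**(a)** For any randomised estimator,
$$\int\mathbb Q_{p,N}(|\hat\rho-\rho|\le\delta_N)\,d\rho\le2\delta_N.$$
Every subsequence therefore has a further subsequence along which the integrand tends to zero for almost every $(p,\rho)$. By Proposition 3, so does $\mathbb P_\theta(|\hat\rho-\rho|\le\delta_N)$. Dominated convergence under the prior proves (a).

**(b), upper bound.** Let $r_N(\rho)=N^{-\alpha_2(\rho)}(\log N)^{a'}$, with $a'$ large. By Proposition 4 and the equality in law, with probability tending to one,
$$|\tilde\rho-\rho^*|\le r_N(\rho^*)\qquad\text{and}\qquad|\tilde\rho-\hat\rho|\le r_N(\hat\rho).$$
In particular $|\hat\rho-\rho^*|\le N^{-1/3}$. Since $\alpha_2$ is Lipschitz, this gives $r_N(\hat\rho)\le2r_N(\rho^*)$, and hence $|\hat\rho-\rho^*|\le3r_N(\rho^*)$.

**(b), lower bound.** It suffices to work on a compact rectangle of values $(p,\rho)$. Fix $p$, and divide the range of $\rho$ into intervals of length comparable to $1/\log N$. On one interval, let $\delta$ be the maximum of $N^{-\alpha_2(\rho)}(\log N)^{-a}$. For large $a$, Proposition 5 gives $\delta\sup\sqrt{\mathcal I_N}\to0$, uniformly over the intervals and over $p$.

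The total variation distance between the laws of the data at $\rho$ and $\rho'$ is at most $|\rho-\rho'|\sup\sqrt{\mathcal I_N}$. Put $f(\rho)=\mathbb P_\theta(|\hat\rho-\rho|\le\delta)$. The events defining $f(\rho+3j\delta)$ for different $j$ are disjoint. For every fixed integer $J$, it follows that
$$\sum_{j=0}^{J-1}f(\rho+3j\delta)\le1+o(1)$$
whenever these points lie in the interval. The average of $f$ over the interval is therefore at most $1/J+o(1)$. Thus $f\to0$ in Lebesgue measure, and its prior expectation tends to zero.

**(c)** We recall why all round-two colours are distinct w.o.p. Fix $v\ne w$. Condition on $G_t-v-w$, on the pair $vw$, and on each other vertex's number of neighbours in $\{v,w\}$. Vertices with exactly one such neighbour choose it by independent fair coins. W.o.p. there are at least $cN$ of them, and by Lemma 1(i) they meet at least $c\sqrt N$ degree classes. Equal colours require an even split in each of these classes, which has probability at most $2^{-c\sqrt N}$.

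When the round-two colours are distinct, $\Phi_3(G_t)$ determines $G_t$ up to isomorphism. Apply Lemma 3 to each pair of consecutive snapshots, with all vertices as rows. As $\rho^*\ne0$ almost surely, we recover the transition counts $T$ with probability tending to one. Let $\tilde T$ be the recovered value.

The statistic $T$ is sufficient, so $\pi(\cdot\mid\Phi_h)=\mathbb E[\pi(\cdot\mid T)\mid\Phi_h]$. The expected total variation distance in (c) is therefore at most $2\,\mathbb P(\tilde T\ne T)\to0$.

Finally, $T$ estimates $\rho$ at rate $N^{-1}$, and the labelled data have Fisher information $O(N^2)$. The two arguments in (b) then give $\alpha_h=1$. ∎

### B.6 Proof of Theorem 6

Fix $\theta^*$, a time $t$ and a vertex $v$. By Lemma 1(i), w.o.p. the graph $G_t-v$ has at least $c\sqrt{N\log N}$ distinct degrees. The round-two colour of $v$ determines its number of neighbours in each degree class of $G_t-v$. Given that graph, these numbers are independent binomials, each with atoms at most $\max(p,q)$. Any prescribed colour thus has conditional probability at most $e^{-c\sqrt{N\log N}}$.

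The simulations are independent of $\mathbf y$. Together with the basepoint, they contain $O(RN)$ round-two colours. A union bound shows that, with probability tending to one, none occurs in $\mathbf y$. No colour from a later round is then shared either.

The value $k(\mathbf x,\mathbf y)$ depends only on the inner products between the knots of one path and those of the other. On the event just described, it therefore depends on $\mathbf y$ only through $\Phi_1(\mathbf y)$. In
$$\mathcal D(\mathbf x,\mathbf y)=k(\mathbf x,\mathbf x)+k(\mathbf y,\mathbf y)-2k(\mathbf x,\mathbf y),$$
the middle term does not affect the ranking of the simulations. Hence, with probability tending to one, the retained sample equals a randomised function of $\Phi_1(\mathbf y)$. Theorem 2(a) holds for all such functions. ∎
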